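# Near-optimal numbers of alternations for the split equality problem in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how often a method must alternate between two convex sets to solve the split equality problem with accuracy $\varepsilon$. The operators $A,B$ are known and have norm at most one. The sets lie in the unit balls and are accessed by minimizing strongly convex functions over them, with at most polynomially many queries in $1/\varepsilon$. Let $s_1\ge s_2\ge\cdots$ be the approximation numbers of the square root of the parallel sum of $AA^*$ and $BB^*$. For every pair $A,B$, the worst-case number of alternations is $\min_m(m+s_{m+1}/\varepsilon)$ for deterministic methods and $\min_m(\sqrt m+s_{m+1}/\varepsilon)$ for randomized methods, up to logarithmic factors and an additive constant. Under bounded linear regularity, restarts give linearly convergent methods whose uniform rates per alternation are optimal up to logarithmic factors.

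**Keywords:** Split equality problem; Linear convergence; Bounded linear regularity; Parallel sum; Oracle complexity

## 1 Introduction

Consider real Hilbert spaces $H_1,H_2,H_3$, bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$, and closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$. Moudafi's split equality problem (SEP) [2] asks for

$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$

The standard algorithms work with one set at a time. Put $G=[A,-B]$. The relaxed gradient projection algorithm (RGPA), for example, takes a gradient step for $\frac12\|Gw\|^2$ and then projects onto half-spaces containing $C$ and $Q$.

Shi et al. [3] estimated the linear rate of the version with exact projections under bounded linear regularity. Tian, Shi and Chen [1] studied the same question for the RGPA. If $\kappa$ is the regularity constant, these estimates amount to order $\kappa^2$ iterations for each halving of the error. (The argument in [1] infers eventual feasibility from asymptotic feasibility. We do not rely on it.)

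Such estimates leave two questions open. What is the best rate that any alternating method can have? Which property of $(A,B)$ decides it?

We count *rounds*, that is, uninterrupted periods of work with one set. The deciding object turns out to be the parallel sum $AA^*:BB^*$ of [4, 5], whose square root has range $\operatorname{ran}A\cap\operatorname{ran}B$. Let $s_j$ be the approximation numbers of this square root, and put

$$\mathsf D(\varepsilon)=\min_{m\ge0}\Big(m+\frac{s_{m+1}}\varepsilon\Big),\qquad \mathsf R(\varepsilon)=\min_{m\ge0}\Big(\sqrt m+\frac{s_{m+1}}\varepsilon\Big). \tag{1.2}$$

For normalized problems and a polynomial budget of queries, Theorem 3.6 shows that these are the optimal numbers of rounds for deterministic and randomized methods, respectively, up to logarithms. If $s_j\asymp j^{-\alpha}$, they are of order $\varepsilon^{-1/(1+\alpha)}$ and $\varepsilon^{-1/(1+2\alpha)}$. The result concerns alternations and not running time: our algorithms use projections in modified inner products, and the randomized one uses many per round.

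The closest lower bound is that of Arjevani and Shamir [6]. They proved that order $1/\varepsilon$ communication rounds are needed for nonsmooth convex problems, in high dimension and under a structural assumption on the method. Proximal oracles are treated in [7], and pairs of subspaces in [8]. Our lower bounds assume no structure of the method and hold for each fixed pair $A,B$. They use Nemirovski's idea of hidden random directions [9]. The trimming of sets in Lemma 3.1 was suggested by the wall function of Bubeck et al. [10]. A gap between deterministic and randomized methods is familiar from volume computation [11].

Each term of (1.2) has a classical counterpart. Cutting planes give $m$, interior-point methods give $\sqrt m$ [12, 13], and accelerated first-order methods give $1/\varepsilon$ [14]; see [15] for distributed cutting-plane and interior-point methods. Nesting two such methods, as in [16], multiplies their costs. The main task in the upper bounds is to make the costs add. In the randomized case we combine the Peaceman–Rachford iteration [17] with the log-Laplace transform used by Bubeck and Eldan [13]. We then show that the decrease of the Peaceman–Rachford residual pays for the Newton steps.

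## 2 Preliminaries

All Hilbert norms are written $|\cdot|$, and $\mathbf B$ denotes a closed unit ball. Throughout,

$$\|A\|,\|B\|\le1,\qquad C\subseteq\mathbf B,\quad Q\subseteq\mathbf B,\qquad \Gamma:=(C\times Q)\cap\ker G\ne\emptyset,\qquad 0<\varepsilon\le\tfrac12 .$$

Constants in $O(\cdot)$ are absolute.

**Definition 2.1** A *query* to $C$ is a continuous strongly convex function on $H_1$, and its *answer* is the minimizer over $C$. Queries to $Q$ are defined likewise. A *method* knows $A$ and $B$, chooses queries adaptively, performs arbitrary computations between them, and returns a pair $(x,y)$. Its *error* is
$$|Ax-By|+d_C(x)+d_Q(y).$$
A *round* is a maximal run of consecutive queries to the same set. A method has *accuracy* $\varepsilon$ if its error is at most $\varepsilon$ for all admissible $C,Q$. For a randomized method this is required with probability at least $2/3$.

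Metric projections are queries. Hence the model includes relaxed projection methods when the constraint functions are $d_C$ and $d_Q$. It also permits inertia, memory and variable metrics.

**Definition 2.2** ([1, 3], for bounded sets) The SEP is *boundedly linearly regular with constant $\kappa$* if $d_\Gamma(w)\le\kappa|Gw|$ for all $w\in C\times Q$.

**Definition 2.3** Define $M:\ker G\to H_3$ by $M(x,y)=Ax=By$, and let
$$s_j=\inf\{\|M-M'\|:\operatorname{rank}M'<j\}.$$

The number $|M^*z|$ is the distance from $(A^*z,0)$ to $\operatorname{ran}G^*$. Therefore
$$|M^*z|^2=\inf_q\big(|A^*(z-q)|^2+|B^*q|^2\big),$$
which is the variational formula for the parallel sum. Thus $MM^*=AA^*:BB^*$. Since $s_1\le1$, we have $\mathsf R(\varepsilon)\le\mathsf D(\varepsilon)\le1/\varepsilon$.

The next lemma follows from the coincidence of all $s$-numbers in Hilbert spaces.

**Lemma 2.4** ([18])

(i) *If $s_d>0$, there is a $d$-dimensional subspace of $\ker G$ on which $|Mw|\ge s_d|w|/2$.*

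(ii) *There is an orthogonal projection $P$ in $H_3$ of rank at most $m$ such that $\|P^\perp M\|\le s_{m+1}+\varepsilon$, where $P^\perp=I-P$.*

We also need some known facts about log-concave measures.

**Lemma 2.5**

(i) ([19]) *A real random variable with a log-concave density is at most its mean with probability at most $1-1/e$.*

(ii) ([20]) *Let $\nu$ be a centered Gaussian measure and $E$ a finite intersection of symmetric slabs. Then $\nu(E)$ is at least the product of the measures of the slabs. If $h$ has Cameron–Martin norm $r$, then $\nu(E+h)\ge e^{-r^2/2}\nu(E)$.*

(iii) ([13]) *The log-Laplace transform of a log-concave density is self-concordant with the standard constant $2$.*

(iv) *Let $U$ on $\mathbb R^m$ be $\sigma$-strongly convex with $\sigma'$-Lipschitz gradient, and let $\pi\propto e^{-U}$. By the Cramér–Rao and Brascamp–Lieb inequalities [21], $I/\sigma'\preceq\operatorname{Cov}\pi\preceq I/\sigma$. Given the minimizer of $U$, one can sample from $\pi$ within total variation $\delta$ using a number of gradient evaluations polynomial in $m$, $\sigma'/\sigma$ and $1/\delta$ [22].*

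**Lemma 2.6** ([12, 14]) *Let $F/\mu$ be self-concordant with positive definite Hessian and minimizer $\lambda^*$. Put*
$$|v|_*^2=\langle\nabla^2F(\lambda^*)v,v\rangle/\mu,\qquad \operatorname{gap}(\lambda)=(F(\lambda)-F(\lambda^*))/\mu .$$
*There is an absolute $c_0>0$ with the following property. If $\operatorname{gap}(\lambda)\le c_0$ or $|\lambda-\lambda^*|_*^2\le c_0$, then*
$$\tfrac14|\lambda-\lambda^*|_*^2\le\operatorname{gap}(\lambda)\le|\lambda-\lambda^*|_*^2,$$
*and each Newton step, starting from $\lambda$, at least halves the distance $|\cdot-\lambda^*|_*$.*

## 3 Main results

### 3.1 Lower bounds

Fix $1\le T\le N$, and put $n=T+1$, $\ell=2\log(4N+8)$ and $\varrho=1/(8\sqrt n)$.

**Lemma 3.1** *Let $d=n\lceil8\ell\rceil$ in the deterministic case and $d=n\lceil8n\ell\rceil$ in the randomized case. Consider a strategy that makes at most $N+2$ queries to two sets in $\mathbb R^d$, in rounds $0,\dots,n$. It addresses the first set in even rounds and the second in odd rounds, and rounds may be empty.*

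*There are intersecting compact convex sets $X,Y\subseteq\sqrt n\,\mathbf B$ such that, when the strategy is run on $X+\varrho\mathbf B$ and $Y+\varrho\mathbf B$, any two answers from different sets are at least $1/(4\sqrt n)$ apart. In the randomized case this holds with probability at least $3/4$.*

*Proof* Write $\mathbb R^d=(\mathbb R^b)^n$. Let $q_{(s)}$ be the $s$th block of $q$, and let $q_{>t}$ be its part in the blocks after $t$. Choose independent vectors $v_1,\dots,v_n$, where $v_s$ is supported on block $s$ and is uniform on $\{\pm b^{-1/2}\}^b$ there. Put
$$c_t=\sum_{s\le t}v_s,\qquad \sigma_t=\sum_{s\le t}(-1)^{s+1}v_s,\qquad \chi_t=\langle\sigma_t,c_t\rangle=t\bmod 2 .$$
Let $\alpha=1/2$ in the deterministic case and $\alpha=1/(2\sqrt n)$ in the randomized case. In both cases $\alpha^2b/2\ge\ell$.

We simulate the strategy by answering round $t$ from $Z_t+\varrho\mathbf B$, where the compact convex set $Z_t$ depends only on $v_1,\dots,v_t$. The answer to a query $\varphi$ has the form $p+u$ with $p\in Z_t$ and $u\in\varrho\mathbf B$. Some $\theta\in-\partial\varphi(p+u)$ is normal to $Z_t$ at $p$ and to $\varrho\mathbf B$ at $u$. The answer is therefore unchanged if $Z_t$ is replaced by any compact convex $Z$ with
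$$p\in Z\subseteq\{q:\langle\theta,q-p\rangle\le0\}. \tag{3.1}$$

We shall construct $X$ and $Y$ that satisfy (3.1) for all even and all odd rounds, respectively. We shall also show that every point $p$ from round $t$ satisfies
$$|\langle\sigma_n,p\rangle-\chi_t|\le\tfrac14. \tag{3.2}$$
Since $|\sigma_n|=\sqrt n$, answers from different sets are then at least $1/(2\sqrt n)-2\varrho=1/(4\sqrt n)$ apart.

*Randomized case.* Define
$$K_t=\{q:q_{(s)}=(v_s)_{(s)}\ (s\le t),\ |q_{(s)}|\le\alpha\ (s>t)\},$$
$$D_t=\Big\{q:|\langle\sigma_t,q\rangle-\chi_t|+\alpha\sum_{s>t}|q_{(s)}|\le\tfrac14\Big\}.$$
Then $K_t\subseteq D_t$, because $\alpha^2n=1/4$. Let $Z_0=K_0$, $Z_1=K_1$ and
$$Z_t=\operatorname{conv}(Z_{t-2}\cup K_t)\cap D_t .$$
In particular $K_t\subseteq Z_t\subseteq D_t$. Let $X$ be the convex hull of $c_n$ and the last even $Z_t$. Define $Y$ in the same way from the last odd $Z_t$. These sets do not depend on the strategy.

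Fix the coins of the strategy. A pair $(p,\theta)$ from round $t$ is independent of the later vectors $v_s$. By Hoeffding's inequality, each of the inequalities
$$|\langle p,v_s\rangle|\le\alpha|p_{(s)}|,\qquad|\langle\theta,v_s\rangle|\le\alpha|\theta_{(s)}|\qquad(s>t)$$
fails with probability at most $2e^{-\ell}$. There are at most $2n(N+2)$ of them, so all hold with probability at least $3/4$.

On this event, for every $j\ge t$,
$$|\langle\sigma_j,p\rangle-\chi_t|+\alpha\sum_{s>j}|p_{(s)}|\le\tfrac14,$$
$$\max_{K_j}\langle\theta,\cdot\rangle=\langle\theta,c_j\rangle+\alpha\sum_{s>j}|\theta_{(s)}|\le\max_{K_t}\langle\theta,\cdot\rangle\le\langle\theta,p\rangle .$$
The first estimate gives (3.2) and keeps $p$ in $Z_{t+2},Z_{t+4},\dots$. The second keeps these sets, and also $K_n=\{c_n\}$, inside the half-space in (3.1). Hence the true run equals the simulated run. Averaging over the coins yields a fixed choice of $v_1,\dots,v_n$ as required.

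*Deterministic case.* Now let
$$K_t=\{q:q_{(s)}=(v_s)_{(s)}\ (s\le t),\ |q_{>t}|\le\alpha\}.$$
Each query will produce a point $p$ and a set $\Pi$, which is a closed half-space or the whole space. Let $I_t$ consist of the points from earlier rounds of the same parity as $t$. Let $O_t$ be the intersection of the sets $\Pi$ from those rounds. We maintain $I_t\subseteq O_t$, abort the simulation if $c_t\notin O_t$, and otherwise use
$$Z_t=\operatorname{conv}(I_t\cup K_t)\cap O_t .$$

Since $c_t\in\operatorname{ri}K_t$, the average of $c_t$ and the points of $I_t$ lies in $\operatorname{ri}\operatorname{conv}(I_t\cup K_t)$. It also lies in the polyhedron $O_t$. The sum rule for normal cones [23, Theorem 23.8] gives $\theta=\theta'+\theta''$, where $\theta'$ is normal to the convex hull at $p$ and $\theta''$ is normal to $O_t$ at $p$. Set
$$\Pi=\{q:\langle\theta',q-p\rangle\le0\}.$$
Then $\Pi\supseteq K_t\cup Z_t$, which preserves the inclusion $I_{t+2}\subseteq O_{t+2}$. Moreover, $\Pi\cap O_t$ lies in the half-space in (3.1). Choose also $p'\in K_t$ with $p\in\operatorname{conv}(I_t\cup\{p'\})$.

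By the same union bound, with positive probability every query of every round $t$ satisfies
$$|\langle\theta',c_j-c_t\rangle|\le\alpha|\theta'_{>t}|\quad(j>t),\qquad|\langle p',\sigma_n-\sigma_t\rangle|\le\alpha|p'_{>t}|\le\tfrac14 .$$
Fix such an outcome. The first inequality and $K_t\subseteq\Pi$ give $c_j\in\Pi$ for all $j\ge t$, so the simulation does not abort. The second gives (3.2) for $p'$, and induction gives it for $p$.

Let $X$ be the convex hull of $c_n$ and all points $p$ from even rounds, and define $Y$ from the odd rounds. Each of these sets lies in every $\Pi$ of its own parity, so (3.1) holds. □

**Proposition 3.2** *Suppose that a method has accuracy $\varepsilon$ and uses at most $T$ rounds and $N$ queries. Then $T+1\ge\mathsf D(\varepsilon)/(25\ell)$ if it is deterministic, and $T+1\ge\mathsf R(\varepsilon)/(19\sqrt\ell)$ if it is randomized. This remains true if accuracy is required only on problems that are boundedly linearly regular with constant $7/\varepsilon$.*

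*Proof* Take $d$ from Lemma 3.1. We claim that $s_d\le16n\varepsilon$. The claim suffices, because $d\le9n\ell$ in the first case and $d\le9n^2\ell$ in the second.

Suppose that $s_d>16n\varepsilon$. Take the subspace from Lemma 2.4(i), and identify its image under $M$ isometrically with $\mathbb R^d$. The inverse of $M$ on this image is a pair $(E_1,E_2)$ with
$$AE_1=BE_2=I,\qquad\|E_i\|\le2/s_d .$$
With $\tau=s_d/(4\sqrt n)$, consider
$$C=\tau E_1(X+\varrho\mathbf B),\qquad Q=\tau E_2(Y+\varrho\mathbf B).$$
These sets are admissible. Queries to them become queries in $\mathbb R^d$ after composition with the injective maps $\tau E_i$.

Append two queries that compute $P_Cx$ and $P_Qy$ for the output $(x,y)$. The resulting strategy fits into rounds $0,\dots,n$. For the sets supplied by Lemma 3.1, the error is at least
$$|AP_Cx-BP_Qy|\ge\frac{\tau}{4\sqrt n}=\frac{s_d}{16n}>\varepsilon ,$$
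with probability at least $3/4$ in the randomized case. This is a contradiction.

It remains to check the regularity of these problems. Let $p\in X+\varrho\mathbf B$, $q\in Y+\varrho\mathbf B$, $\delta=|p-q|>0$ and $c\in X\cap Y$. The point
$$u=\frac{\varrho p+\delta c}{\varrho+\delta}=\frac{\varrho q+\delta\big(c+\varrho(p-q)/\delta\big)}{\varrho+\delta}$$
lies in both enlarged sets. It satisfies $|u-p|\le24n\delta$ and $|u-q|\le25n\delta$. Hence
$$d_\Gamma(\tau E_1p,\tau E_2q)\le\frac{98n}{s_d}\,\tau\delta\le\frac7\varepsilon\,\tau\delta ,$$
and $\tau\delta$ is the residual of this pair. □

### 3.2 A deterministic algorithm

In this subsection and the next, $P$ is a known orthogonal projection onto a subspace $V\subseteq H_3$ of dimension $m\ge1$. We are given an integer $k$ with $2\le k\le5/\varepsilon$, and we assume that some $(x^*,y^*)\in\Gamma$ satisfies
$$|P^\perp z^*|\le k\varepsilon,\qquad\text{where } z^*=Ax^*=By^*. \tag{3.3}$$

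**Proposition 3.3** *If $m\le k$, a deterministic method finds $(x,y)\in C\times Q$ with $|Ax-By|\le4\varepsilon$ using $O(k\log(1/\varepsilon))$ queries.*

*Proof* Define
$$f(z)=\min_{x\in C,\,y\in Q}\Big\{|x|^2+|y|^2+\frac{|Ax-z|^2+|By-z|^2}{\varepsilon^2}\Big\}-2 .$$
This function is convex, and its gradient is Lipschitz with constant $\Lambda=4/\varepsilon^2$. One query to each set gives $f(z)$ and $\nabla f(z)$. We have $f(z^*)\le0$ and $f(0)\le2/\varepsilon^2$. If $f(z)\le4$, the minimizing pair satisfies $|Ax-By|^2\le12\varepsilon^2$.

Put $\gamma=\varepsilon\sqrt k$. Let $(U(g))_{g\in H_3}$ be a centered Gaussian family, linear in $g$, with variance $|Pg|^2+(\gamma/4)^2|P^\perp g|^2$. It serves only to define centroids. The method keeps a point $z$, initially $0$, and an event $\mathcal E$, initially the sure event. While $f(z)>4$, it repeats the following steps.

1. Define $v$ by $\langle g,v\rangle=\mathbb E[U(g)\mid\mathcal E]$ for all $g$.
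2. Put $\hat z=(1-1/k)z+v/k$, $g=\nabla f(\hat z)$ and $z'=\hat z-g/\Lambda$.
3. If $f(z')\le(1-\frac1{2k})f(z)$, replace $z$ by $z'$. Otherwise make a *cut*: intersect $\mathcal E$ with $\{U(g)\le\langle g,v\rangle\}$.

There are $O(k\log(1/\varepsilon))$ replacements. At a cut, convexity and the descent inequality give
$$\begin{aligned}\langle g,v-z^*\rangle&=(k-1)\langle g,\hat z-z\rangle+\langle g,\hat z-z^*\rangle\ge kf(\hat z)-(k-1)f(z)\\&\ge\frac{k|g|^2}{2\Lambda}+\frac{f(z)}2\ge\gamma|g| .\end{aligned}$$
In particular $g\ne0$.

Let $g_1,\dots,g_t$ be the normalized directions of the first $t$ cuts. Let $U_V$ be the standard Gaussian vector representing $U$ on $V$. By the last estimate, $\mathcal E$ contains the intersection of the two independent events
$$\{|U_V-Pz^*|\le\gamma/2\},\qquad\{|U(P^\perp g_i)-\langle P^\perp g_i,z^*\rangle|\le\gamma/2\ \text{ for all }i\le t\}.$$
The first ball contains a cube of side $\varepsilon$ centered at $Pz^*$, so the first event has probability at least $\varepsilon^{O(m)}$. By Lemma 2.5(ii) and (3.3), the second has probability at least $e^{-8k}(0.95)^t$. Lemma 2.5(i), on the other hand, gives $\mathbb P(\mathcal E)\le(1-1/e)^t$. Therefore $t=O(m\log(1/\varepsilon)+k)$. □

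### 3.3 A randomized algorithm

We now assume only that $m\le k^2$. Write $(C_1,A_1)=(C,A)$, $(C_2,A_2)=(Q,B)$ and $W_i=P^\perp A_i/(\varepsilon\sqrt k)$. For $a\in V$ and $w_i\in V^\perp$, define
$$J_i(x,a)=|x|^2+|a|^2+\varepsilon^{-2}|PA_ix-a|^2,$$
$$e_i(a,w_i)=\min_{x\in C_i}\big\{J_i(x,a)+\tfrac12|W_ix-w_i|^2\big\}.$$
One query gives the minimizer $x_i(a,w_i)$, and hence $\nabla e_i$. The function $e_i$ is jointly convex, and $\frac12|w_i|^2-e_i(a,w_i)$ is convex in $w_i$. As a function of $a$, it is $2$-strongly convex with $4\varepsilon^{-2}$-Lipschitz gradient.

For $\lambda\in V$, $w=(w_1,w_2)$ and a temperature $\mu>0$, put
$$L(\lambda,w,\mu)=\tfrac12|w|^2+\sum_{i=1}^2\mu\log\int_V\exp\frac{(-1)^i\langle\lambda,a\rangle-e_i(a,w_i)}{\mu}\,da .$$
Let $\pi_i$ be the probability density proportional to the $i$th integrand. Let $\bar a_i$ and $\bar x_i\in C_i$ be the means of $a$ and $x_i(a,w_i)$ under $\pi_i$. Differentiation gives
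$$\nabla_\lambda L=\bar a_2-\bar a_1,\qquad\nabla^2_\lambda L=\frac{\operatorname{Cov}\pi_1+\operatorname{Cov}\pi_2}\mu,\qquad\nabla_wL=(W_1\bar x_1,W_2\bar x_2). \tag{3.4}$$
By Lemma 2.5, $L/\mu$ is self-concordant in $\lambda$, and $\frac{\varepsilon^2}2I\preceq\nabla_\lambda^2L\preceq I$.

*Convexity properties.* The function $L$ is jointly convex. Indeed,
$$\mu\log\int e^{\phi/\mu}=\sup_\pi\{\mathbb E_\pi\phi+\mu\,\mathrm{Ent}(\pi)\},$$
where $\mathrm{Ent}$ is differential entropy. After absorbing $\frac12|w_i|^2$, each of our functions $\phi$ is convex in $(\lambda,w)$.

We also have:
$$\tfrac12|w|^2+2m\mu\log\mu-L(\lambda,w,\mu)\quad\text{is convex in }(w,\mu). \tag{3.5}$$
To see this, substitute $a=\mu b$. It then suffices to prove concavity of $\mu\log I(w_i,\mu)$, where
$$I(w_i,\mu)=\int_V\exp\big(\pm\langle\lambda,b\rangle-e_i(\mu b,w_i)/\mu\big)\,db .$$
Let $(w_i,\mu)$ be the midpoint of $(w_i',\mu')$ and $(w_i'',\mu'')$, and put $t=\mu'/(2\mu)$. For $b=tb'+(1-t)b''$, convexity gives
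$$e_i(\mu b,w_i)/\mu\le t\,e_i(\mu'b',w_i')/\mu'+(1-t)\,e_i(\mu''b'',w_i'')/\mu'' .$$
The Prékopa–Leindler inequality [21] yields $I(w_i,\mu)\ge I(w_i',\mu')^tI(w_i'',\mu'')^{1-t}$. This is midpoint concavity, and (3.5) follows by continuity.

For $\omega=(w,\mu)$, let $\lambda(\omega)$ minimize $L(\cdot,\omega)$ and let $\Phi(\omega)$ be the minimum. Write $\nabla\Phi=(g,h)$, so that $g(\omega)=\nabla_wL(\lambda(\omega),\omega)$ and $|g|\le1/\varepsilon$. Define the reflection
$$R(\omega)=2g(\omega)-w .$$
Using $\Delta$ for differences between two parameter values, put
$$\mathfrak d(\omega,\omega')=\langle\Delta g,\Delta w\rangle+\Delta h\,\Delta\mu-|\Delta g|^2 .$$

Fix temperatures $\mu$ and $\mu'=(1-1/k)\mu$. Use the norm $\|(w,\nu)\|^2=|w|^2+\beta\nu^2$ with $\beta=4m/\mu'$. By (3.5), both $\Phi$ and $\frac12\|\cdot\|^2-\Phi$ are convex at temperatures above $\mu'/2$. Hence $2\nabla\Phi-I$ is nonexpansive there, with the gradient taken in this norm. (The usual cocoercivity proof applies on short segments, and the triangle inequality extends the conclusion.) Equivalently,
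$$\mathfrak d\ge(\Delta h)^2/\beta\ge0 .$$

It follows that $\Delta h\,\Delta\mu\le\mathfrak d/2+\beta(\Delta\mu)^2/2$. Since $m\le k^2$, we have $\beta(\mu-\mu')^2\le8\mu$. For $\omega=(w,\mu)$ and $\omega'=(w',\mu')$ we obtain
$$|\Delta R|^2=|\Delta w|^2-4(\mathfrak d-\Delta h\,\Delta\mu)\le|\Delta w|^2+16\mu-2\mathfrak d(\omega,\omega'). \tag{3.6}$$

*Sampling errors.* All temperatures below lie in $[\varepsilon^{O(1)},\varepsilon^{-O(1)}]$, and all vectors $w$ have norm at most $\varepsilon^{-O(1)}$. These ranges are fixed first. We call an error *negligible* if it can then be made smaller than any prescribed fixed power of $\varepsilon$ by using $\varepsilon^{-O(1)}$ queries.

The mode of $\pi_i$ is obtained with one query, by eliminating $a$ from the joint quadratic minimization. By Lemma 2.5(iv) and Chebyshev's inequality, sample averages give $\bar x_i$ and the quantities (3.4) with negligible error and negligible failure probability. This takes one round for each set, for any $\lambda$. We make polynomially many such estimates and condition on their joint success.

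To *solve* $\omega$ means to find $\lambda(\omega)$ with negligible error. By strong convexity, a negligible gradient certifies success. By Lemma 2.6, $O(\log(1/\varepsilon))$ Newton steps with estimated derivatives succeed from any start whose gap is below a small absolute constant. Here the Hessian bounds ensure that each step is perturbed negligibly.

Once $\omega$ is solved, we also know $g(\omega)$ and the means $\bar x_i$ at $\lambda(\omega)$ with negligible error. Indeed, the gap equals the sum of the relative entropies of the exact densities with respect to the computed ones. Pinsker's inequality applies because $|x_i|\le1$.

The following lemma allows the costs to add. A step may be long, yet its cost depends only on $\mathfrak d$.

**Lemma 3.4** *Let $\omega=(w,\mu)$ be solved and let $\omega'=(w',(1-1/k)\mu)$, with parameters in the ranges above. Then $\omega'$ can be solved in $O\big((1+\mathfrak d(\omega,\omega')/\mu)\log^2(1/\varepsilon)\big)$ rounds.*

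*Proof* Consider a subsegment $\omega_\theta=(w_\theta,\mu_\theta)$, $0\le\theta\le1$, of $[\omega,\omega']$ whose initial point is solved. In this proof, subscripts indicate positions on the subsegment, and $\lambda_\theta=\lambda(\omega_\theta)$.

An *attempt* visits the positions
$$2^{-p},\ 2^{-p+1},\ \dots,\ \tfrac12,\ \tfrac34,\ \dots,\ 1-2^{-p},\ 1,\qquad p=O(\log(1/\varepsilon)).$$
At each one it runs $O(\log(1/\varepsilon))$ Newton steps and tests for success. At the first and last positions it starts from the preceding solution. At every other position $\theta'$, with predecessor $\theta$, it starts from
$$\lambda_0+\frac{\theta'}\theta(\lambda_\theta-\lambda_0). \tag{3.7}$$

We claim that the attempt succeeds if $\mathfrak d:=\mathfrak d(\omega_0,\omega_1)\le c\mu$ for a small absolute constant $c$. By (3.5) and convexity of $\Phi$, the first and last starts have gap at most $4^{-p}\|\omega_1-\omega_0\|^2/\mu$. This is small for suitable $p$. It remains to treat (3.7).

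For $\eta=(\lambda',w',\mu')$, define the affine function
$$l_\eta(\xi)=L(\eta)+\langle\nabla L(\eta),\xi-\eta\rangle+\tfrac12|\nabla_wL(\eta)|^2,\qquad\xi=(\lambda,\zeta,\nu),$$
and put $L^\circ=\sup_\eta l_\eta$. Then $L^\circ$ is convex, and
$$L(\lambda,w,\nu)=\min_\zeta\big\{L^\circ(\lambda,\zeta,\nu)+\tfrac12|\zeta-w|^2\big\}, \tag{3.8}$$
with the minimum attained at $\zeta=w-\nabla_wL(\lambda,w,\nu)$. The inequality "$\le$" follows by taking $\eta=(\lambda,w,\nu)$. The reverse inequality at the stated $\zeta$ follows from
$$L(\eta')\ge L(\eta)+\langle\nabla L(\eta),\eta'-\eta\rangle+\tfrac12|\nabla_wL(\eta')-\nabla_wL(\eta)|^2,$$
which holds because $L$ is jointly convex and $1$-smooth in $w$.

Put $\xi_\theta=(\lambda_\theta,\,w_\theta-g(\omega_\theta),\,\mu_\theta)$. Write
$$\bar\xi_\theta=(1-\theta)\xi_0+\theta\xi_1=(\bar\lambda_\theta,\bar\zeta_\theta,\mu_\theta).$$
For $i=0,1$, the function $B_i=L^\circ-l_{(\lambda_i,\omega_i)}$ is convex and nonnegative. Direct substitution gives
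$$B_i(\xi_i)=0,\qquad B_0(\xi_1)+B_1(\xi_0)=\mathfrak d .$$
Up to a constant depending on $\theta$, the expression minimized in (3.8) at $\omega_\theta$ is
$$N_\theta(\xi)=(1-\theta)B_0(\xi)+\theta B_1(\xi)+\tfrac12|\zeta-\bar\zeta_\theta|^2\ge0,\qquad\xi=(\lambda,\zeta,\mu_\theta).$$
Thus the gap of $\lambda$ at $\omega_\theta$ is at most $N_\theta(\xi)/\mu_\theta$, for any $\zeta$. By minimality and convexity,
$$N_\theta(\xi_\theta)\le N_\theta(\bar\xi_\theta)\le\mathfrak d .$$

Let $u=\xi_\theta-\bar\xi_\theta$ and $t=(1-\theta')/(1-\theta)$. Our grid has $t\in[\frac12,1]$ and $\theta'\le2\theta$. Convexity of $B_0$ and $B_1$ gives
$$N_{\theta'}(\bar\xi_{\theta'}+tu)=N_{\theta'}\big(t\xi_\theta+(1-t)\xi_1\big)\le2N_\theta(\xi_\theta)+\mathfrak d\le3\mathfrak d .$$
So both $\bar\lambda_{\theta'}$ and $\bar\lambda_{\theta'}+tu_\lambda$ have gap $O(c)$ at $\omega_{\theta'}$, where $u_\lambda$ is the first component of $u$. The point (3.7) equals $\bar\lambda_{\theta'}+(\theta'/\theta)u_\lambda$. It is an affine combination of these two points with coefficients of absolute value at most $4$. By Lemma 2.6 its gap is $O(c)$, also after negligible perturbations. This proves the claim.

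Now attempt the whole segment. Whenever an attempt fails, bisect its segment and treat the two halves recursively, in order. The dyadic pieces of depth $j$ satisfy
$$\sum_{\text{pieces}}2^j\,\mathfrak d(\text{piece})=\langle\nabla\Phi(\omega')-\nabla\Phi(\omega),\omega'-\omega\rangle-2^j\sum_{\text{pieces}}|\Delta g|^2\le\mathfrak d(\omega,\omega'),$$
by the Cauchy–Schwarz inequality. All terms on the left are nonnegative. Hence at most $2^{-j}\mathfrak d(\omega,\omega')/(c\mu)$ attempts fail at depth $j$. There are therefore $O(1+\mathfrak d(\omega,\omega')/\mu)$ attempts, each of $O(\log^2(1/\varepsilon))$ rounds. □

**Proposition 3.5** *If $m\le k^2$, a randomized method returns $(x,y)\in C\times Q$ such that $|Ax-By|\le4\varepsilon$ with probability at least $2/3$. It uses $O(k\log^3(1/\varepsilon))$ rounds and $\varepsilon^{-O(1)}$ queries.*

*Proof* Let $S(w_1,w_2)=(w_2,w_1)$ and $\rho=(k-1)/(k+1)$. Start from $w^0=0$ and $\mu_0=K/\varepsilon^2$, where $K$ is a large absolute constant. Iterate
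$$w^{j+1}=\rho\,S\,R(w^j,\mu_j),\qquad\mu_{j+1}=(1-1/k)\mu_j,$$
using sample averages in $R$. Stop at the first index $J$ with $\mu_J\le\varepsilon^K$, so that $J=O(k\log(1/\varepsilon))$. Return the sample averages that estimate $\bar x_1,\bar x_2$ at the last parameter. They lie in $C$ and $Q$ by convexity. Note that $|w^j|\le k/\varepsilon$ throughout.

*Number of rounds.* At $\lambda=0$, the identity $\mathbb E\nabla_ae_i=0$ gives $|\bar a_i|\le1$. By strong convexity, $\lambda=0$ has gap at most $4/K$ at $(0,\mu_0)$. Newton's method therefore solves the initial parameter, and Lemma 3.4 handles the later ones.

Put $r_j=|w^{j+1}-w^j|$, and let $\mathfrak d_j$ be the value of $\mathfrak d$ for step $j$. Since the errors are negligible, $r_{j+1}^2\le\rho^2|\Delta R|^2+\mu_{j+1}$. Together with (3.6) and $\rho^2\le1-1/k$, this gives
$$\frac{r_{j+1}^2}{\mu_{j+1}}\le\frac{r_j^2}{\mu_j}+17-\frac{2\mathfrak d_j}{\mu_j}.$$
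Also $r_0^2\le4/\varepsilon^2\le\mu_0$. Consequently
$$\sum_{j<J}\frac{\mathfrak d_j}{\mu_j}=O(J),\qquad r_J^2\le(1+17J)\mu_J .$$
Lemma 3.4 now bounds the number of rounds by $O(k\log^3(1/\varepsilon))$. If an estimate fails and this budget is exceeded, the method returns an arbitrary pair of answers.

*Accuracy.* Work at $(w,\mu)=(w^J,\mu_J)$ with the exact minimizer $\lambda$, so that $\bar a_1=\bar a_2=:\bar a$. Put $a^*=Pz^*$ and $\zeta^*=P^\perp z^*/(\varepsilon\sqrt k)$. Then $|\zeta^*|^2\le k$ by (3.3).

Apply the gradient inequality for $e_i$ between $(a,w_i)$ and $(a^*,\zeta^*+w_i-W_ix_i)$. Bound the value at the second point by inserting $x^*$ or $y^*$. This gives
$$J_i(x_i,a)+\langle\nabla_ae_i,a^*-a\rangle+\langle w_i-W_ix_i,\zeta^*-W_ix_i\rangle\le2 .$$
Integration by parts yields
$$\mathbb E_{\pi_i}\langle\nabla_ae_i,a^*-a\rangle=(-1)^i\langle\lambda,a^*-\bar a\rangle-m\mu .$$
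Take expectations, use Jensen's inequality, and add over $i$. With $\hat\zeta=(\zeta^*,\zeta^*)$, we get
$$\frac{|P(A\bar x_1-B\bar x_2)|^2}{2\varepsilon^2}+\langle w-g,\hat\zeta-g\rangle\le4+2m\mu. \tag{3.9}$$

Suppose first that $w=\rho SR$ exactly. Write $R_-=(R-SR)/2$, and similarly for $g$. Then $g_-=(1-\rho)R_-/2$. Completing the square in the symmetric component gives
$$\begin{aligned}\langle w-g,\hat\zeta-g\rangle&=\tfrac14\big(|R-\hat\zeta|^2-|\rho R-\hat\zeta|^2\big)\ge\frac{1-\rho^2}4|R_-|^2-\frac{|\hat\zeta|^2}{4k}\\&\ge k|g_-|^2-\frac12=\frac{|P^\perp(A\bar x_1-B\bar x_2)|^2}{2\varepsilon^2}-\frac12 .\end{aligned}$$
In fact $|w-\rho SR|$ is at most $r_J$ plus a negligible error. This changes the estimate by at most $\varepsilon^{-O(1)}$ times that quantity, with an exponent independent of $K$. For large $K$, (3.9) therefore gives $|A\bar x_1-B\bar x_2|^2\le10\varepsilon^2$. The sample averages have residual at most $4\varepsilon$. □

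### 3.4 The optimal number of rounds

**Theorem 3.6** *Let $A,B$ be any operators of norm at most one, and consider consistent problems (1.1) with $C,Q$ in the unit balls. For $0<\varepsilon\le1/2$, the following statements hold in the model of Definition 2.1.*

(a) *A deterministic method attains accuracy $\varepsilon$ with $O((1+\mathsf D(\varepsilon))\log(1/\varepsilon))$ rounds and queries. Every deterministic method of accuracy $\varepsilon$ with at most $N$ queries needs at least*
$$\frac{\mathsf D(\varepsilon)}{50\log(4N+8)}-1\quad\text{rounds.}$$

(b) *A randomized method attains accuracy $\varepsilon$ with $O((1+\mathsf R(\varepsilon))\log^3(1/\varepsilon))$ rounds and $\varepsilon^{-O(1)}$ queries. Every randomized method of accuracy $\varepsilon$ with at most $N$ queries needs at least*
$$\frac{\mathsf R(\varepsilon)}{27\sqrt{\log(4N+8)}}-1\quad\text{rounds.}$$

*Both algorithms use only quadratic queries and need no regularity assumption. Both lower bounds hold already for problems that are boundedly linearly regular with constant $7/\varepsilon$.*

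*Proof* The lower bounds follow from Proposition 3.2.

For the upper bounds, choose a minimizing $m$ in (1.2) and take $P$ from Lemma 2.4(ii). If $P=0$, replace it by any projection of rank one; the case $H_3=\{0\}$ is trivial. Every solution satisfies $|P^\perp z^*|\le\sqrt2(s_{m+1}+\varepsilon)$. Thus (3.3) holds with $k=\lceil2\mathsf D(\varepsilon)\rceil+2$ in case (a), and with $k=\lceil2\mathsf R(\varepsilon)\rceil+2$ in case (b). The rank of $P$ is at most $k$ and $k^2$, respectively.

Propositions 3.3 and 3.5 give accuracy $4\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/4$ increases $\mathsf D$ and $\mathsf R$ by a factor of at most $4$. □

**Corollary 3.7** *Suppose in addition that the SEP is boundedly linearly regular with a known constant $\kappa\ge14$. Then one can generate points $w_j\in C\times Q$ converging to some $w^*\in\Gamma$, with $|w_j-w^*|=O(2^{-j})$. Each point costs $O((1+\mathsf D(1/\kappa))\log\kappa)$ rounds deterministically, or $O((1+\mathsf R(1/\kappa))\log^3\kappa)$ rounds in expectation with randomization.*

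*Proof* Let $w=(x,y)\in C\times Q$ satisfy $d_\Gamma(w)\le r$; initially we may take $r=3$. Put $(x^0,y^0)=P_{\ker G}w$. Both $w$ and $P_\Gamma w$ lie within distance $r$ of this point.

Intersect $C$ and $Q$ with the balls of radius $2r$ about $x^0$ and $y^0$. Then translate by $(x^0,y^0)$ and divide by $2r$. Since $Ax^0=By^0$, the result is an admissible SEP with the same operators.

A query $\varphi$ to the truncated set is one query to $C$, namely
$$\varphi+K'(|\cdot-x^0|-2r)_+,\qquad K'>(\varphi(x)-\inf\varphi)/r .$$
The penalty is exact because $x\in C$ satisfies the ball constraint with slack at least $r$. The same applies to $Q$.

Apply Theorem 3.6 with $\varepsilon=1/(4\kappa)$. We obtain $w'\in C\times Q$ with $|Gw'|\le r/(2\kappa)$. Hence $d_\Gamma(w')\le r/2$ and $|w'-w|=O(r)$. In the randomized case the residual can be checked, and an unsuccessful run is repeated. Iteration gives a Cauchy sequence with the stated rate. □

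Theorem 3.6 with $\varepsilon=7/\kappa$ shows that, on this class, the first $O(\log\kappa)$ halvings already require about $\mathsf D(1/\kappa)$ or $\mathsf R(1/\kappa)$ rounds. So the rates in Corollary 3.7 are optimal up to logarithmic factors, as guarantees that are uniform over problems and iterations, among methods using $\kappa^{O(1)}$ queries per halving. We make no claim about the asymptotic rate on an individual problem.

## 4 Examples

The table evaluates (1.2) as $\varepsilon\to0$. Logarithmic factors are omitted.

| Approximation numbers | Deterministic rounds | Randomized rounds |
|---|---|---|
| $\inf_js_j>0$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| $s_j\asymp j^{-\alpha}$, $\alpha>0$ | $\varepsilon^{-1/(1+\alpha)}$ | $\varepsilon^{-1/(1+2\alpha)}$ |
| exactly $m$ are nonzero | $m$ | $\sqrt m$ |

**Example 4.1** For the split feasibility problem, $B=I$ and $MM^*=AA^*(I+AA^*)^{-1}$. The numbers $s_j$ are then within a factor $\sqrt2$ of the approximation numbers of $A$. If $A$ is the Volterra integration operator on $L^2(0,1)$, then $s_j\asymp1/j$. Up to logarithms, the optimal numbers of rounds are $\varepsilon^{-1/2}$ without randomization and $\varepsilon^{-1/3}$ with it.

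**Example 4.2** Suppose that $\operatorname{ran}A\cap\operatorname{ran}B$ has finite dimension $m$. Then $s_{m+1}=0$, and Theorem 3.6(a) reaches residual $\varepsilon$ with $O((m+1)\log(1/\varepsilon))$ queries. This linear rate for the residual holds for all admissible sets. It needs neither bounded linear regularity nor closedness of $\operatorname{ran}G$, and both $A$ and $B$ may be noncompact.
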